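\documentclass[10pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SubOpt}{\mathrm{SubOpt}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\SK}{\mathcal{S}_K}

\title{\LARGE A Short Proof of the Minimax Rates for\\ Offline Assortment Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit offline assortment optimization under the multinomial logit (MNL) model. Han, Zhong, Lu, Blanchet and Zhou showed that their Pessimistic Rank-Breaking (PRB) algorithm is minimax optimal up to logarithmic factors. The rate is $K/\sqrt{n_\star}$ for general rewards and $\sqrt{K/n_\star}$ for uniform rewards, where $K$ is the capacity and every item of the optimal assortment has been offered at least $n_\star$ times. We give a short, self-contained proof of this result. For the upper bounds, one exponential moment replaces the separate control of the estimate, its empirical variance and the number of pairwise comparisons. For the lower bounds, one family of paired items and one exact divergence formula cover both reward settings, with no packing argument. The proof also removes the minimum sample size from the upper bounds and gives explicit lower bounds at every sample size.
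\end{abstract}

\section{Introduction}

In assortment optimization, a seller displays at most $K$ of $N$ products and wants to maximize the expected revenue from a customer's choice. In the offline version, the parameters of the choice model are unknown and the only information is a log of past displays and purchases. For the MNL model, \citet{han2025} proved that the difficulty is governed by $n_\star$, the smallest number of times that an item of the optimal assortment occurs in the log. The optimal assortment itself need never have been displayed.

Their proof has several layers. The upper bound imports a confidence bound of \citet{saha2024}, which rests on Bernstein-type inequalities and a conversion from probabilities to odds. Freedman's inequality then shows that there are enough pairwise comparisons for that bound to apply. The lower bound builds a packing of $K$-sets by Stirling's formula, applies Fano's lemma, and estimates divergences by cases, once for each reward setting. This raises the following question:

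\begin{center}
\textit{Can the minimax rates of offline MNL assortment optimization\\ be derived directly, without losing anything in the bounds?}
\end{center}

We show that they can. The only probabilistic inequalities used are Markov's inequality, the binomial Chernoff bound and Pinsker's inequality.

\paragraph{Sufficiency.} With probability at least $1-2\delta$, the sub-optimality gap of PRB is at most $\min\{4t,\,2t+16t^2\}$, where
\begin{align*}
t=\begin{cases}
\sqrt{(1+V)K\log(N/\delta)/n_\star} & \quad\text{for uniform rewards},\\
(1+V)K\sqrt{\log(N/\delta)/n_\star} & \quad\text{for non-uniform rewards},
\end{cases}
\end{align*}
and $V$ bounds the attraction parameters. The main idea is to compare the pessimistic estimate with a deterministic threshold. After denominators are cleared, falling below the threshold forces a large deviation of a single sum of independent variables. The random number of comparisons drops out, and so does the sample size condition that was needed to control it.

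\paragraph{Necessity.} Every algorithm has worst-case expected gap at least
\begin{align*}
\begin{cases}
\frac1{64}\min\{1,\sqrt{K/n_\star}\} & \quad\text{for uniform rewards},\\
\frac1{64}\min\{1,K/\sqrt{n_\star}\} & \quad\text{for non-uniform rewards}.
\end{cases}
\end{align*}
We hide one good item in each of $K$ pairs and always display the two members of a pair together. Exchanging them swaps two choice probabilities and leaves the MNL denominator unchanged, so the divergence can be written down in one line.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & \citet{han2025} & This paper\\
\hline
Pessimism of the estimates & imported confidence bound & Chernoff bound\\
Accuracy of the estimates & imported bound and Freedman & one exponential moment\\
Sample size condition & $n_\star\ge256(1+KV)\log(N/\delta)$ & $n_\star\ge1$\\
Upper bound & $2t+48t^2$ & $\min\{4t,\,2t+16t^2\}$\\
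\hline
Lower bound method & packing, Stirling and Fano & averaging over signs\\
Divergence computation & two case analyses & one identity\\
Range of the lower bound & $K$ large, $N\ge5K$, $n_\star\ge K^2$ & $K\ge2$, $N\ge3K-2$, $n_\star\ge1$\\
\hline
\end{tabular}
\caption{The two proofs and their conclusions. For uniform rewards, $2t+48t^2$ is the form reached in the appendix of \citet{han2025}; their theorem states a slightly larger bound.}
\label{tab:comparison}
\end{table}

\medskip
These bounds imply the four main theorems of \citet{han2025}; see Table~\ref{tab:comparison}. Their statement of the upper bounds needs to be made precise in three places: the independence assumption, the confidence level and the tie-breaking rule. We do this in Sections~\ref{sec:model} and~\ref{sec:prb}. Appendix~\ref{app:conventions} shows that the bounds are false if any of the three conventions is dropped, and it extends the guarantee to adaptively collected data.

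\section{Related Work}

\paragraph{Learning in Assortment Optimization.}
\citet{dong2023} introduced pessimism to the offline problem, assuming that the optimal assortment appears in the data as a whole. The algorithm studied here, the item-wise coverage condition and both rates are due to \citet{han2025}, who build on the rank-breaking estimator of \citet{saha2024}. \citet{lu2026} extend the rates to distributionally robust objectives. \citet{zhang2026} treat contextual models by maximum likelihood and recover the rate $K/\sqrt{n_\star}$ under balanced coverage. Their confidence region relies on a self-concordance analysis and on a minimum-information condition for the displayed items.

Our revenue lemma begins with two known ideas: the threshold form of the MNL objective \citep{rusmevichientong2010} and the monotonicity of revenue at an optimal assortment \citep[Lemma~A.3]{agrawal2019}. It then uses the Cauchy--Schwarz inequality weighted by choice probabilities, as is common for MNL bandits \citep{saha2024,lee2024}.

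\paragraph{Concentration and Lower Bound Techniques.}
Deriving a Bernstein-type confidence radius from the binary relative entropy is standard; see \citet[Section~3.6]{seldin2025}. Exponential moments that involve both the increments and their squares are also familiar \citep{fan2015}. The lower bound uses the hypercube method of \citet{assouad1983}, with mass-preserving paired perturbations of the kind used by \citet{paninski2008}. Our contribution lies in the reduction that lets one exponential moment control the PRB estimate (Proposition~\ref{prop:accuracy}) and in the design of the displayed assortments (Section~\ref{sec:construction}).

\section{Problem Formulation}\label{sec:model}

\paragraph{Assortment Optimization with the MNL Choice Model.}
Item $i\in[N]$ has a known reward $r_i\in[0,1]$ and an unknown attraction $v_i\in[0,V]$. The no-purchase option $0$ has $r_0=0$ and $v_0=1$. Let $\SK$ be the family of subsets of $[N]$ with at most $K$ elements. A customer who is shown $S\in\SK$ picks $i\in S\cup\{0\}$ with probability $v_i/W(S)$, where $W(S):=1+\sum_{j\in S}v_j$. For any attraction vector $\bm u\ge0$, the expected revenue of $S$ is
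\[
R(S;\bm u):=\frac{\sum_{i\in S}r_iu_i}{1+\sum_{i\in S}u_i}.
\]
Fix a maximizer $S^\star$ of $R(\cdot\,;\bm v)$ over $\SK$ and put $\SubOpt(S;\bm v):=R(S^\star;\bm v)-R(S;\bm v)$. We assume $R(S^\star;\bm v)>0$, since otherwise every gap is zero. Rewards are \emph{uniform} if $r_1=\dots=r_N$.

\paragraph{Offline Learning.}
The data are pairs $(S_k,i_k)$, $k\in[n]$, with $S_k\in\SK$. Given $S_1,\dots,S_n$, the choices $i_k$ are independent and follow the MNL model. This is the conditional independence assumption of \citet{han2025}, in the precise form given by \citet[Assumption~3.1]{zhang2026}. We condition on the assortments throughout, except in Appendix~\ref{app:conventions}, where they may depend on earlier choices. Write
\[
n_i:=\sum_{k=1}^n\bm 1\{i\in S_k\},\qquad n_\star:=\min_{i\in S^\star}n_i .
\]
The upper bounds below are vacuous when $n_\star=0$.

\section{Algorithm and Theoretical Results}

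\subsection{Pessimistic Rank-Breaking}\label{sec:prb}

We recall the PRB algorithm of \citet{han2025}. It takes a confidence level $L>0$ and has two steps.

\paragraph{Rank-Breaking Based Estimation.}
Call round $k$ a \emph{comparison} for item $i$ if $i\in S_k$ and $i_k\in\{0,i\}$. Let $\tau_{i0}$ be the number of such rounds and $\tau_i$ the number of purchases of $i$. With $\widehat p_i:=\tau_i/\tau_{i0}$, set
\begin{equation}\label{eq:lcb}
p_i^{\LCB}:=\left(\widehat p_i-\sqrt{\frac{2\widehat p_i(1-\widehat p_i)L}{\tau_{i0}}}-\frac{L}{\tau_{i0}}\right)_+,
\qquad v_i^{\LCB}:=\frac{p_i^{\LCB}}{1-p_i^{\LCB}}.
\end{equation}
Both are zero if $\tau_{i0}=0$. We take $L=\log(N/\delta)$ with $\delta\in(0,1)$. This is the level used in the analysis of \citet{han2025}. Their pseudocode displays $\log(1/\delta)$ and has to be called with $\delta/N$.

\paragraph{Pessimistic Assortment Optimization.}
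The output $\widehat S$ maximizes $R(\cdot\,;\bm v^{\LCB})$ over $\SK$. Items with $v_i^{\LCB}=0$ do not affect this objective and are left out of $\widehat S$. All other ties are broken arbitrarily. The next lemma, proved in Appendix~\ref{app:revenue}, bounds the loss of this step by the estimation error on $S^\star$.

\begin{lemma}\label{lem:revenue}
Suppose $0\le\underline v_i\le v_i$ for all $i\in[N]$. Let $\underline S$ maximize $R(\cdot\,;\underline{\bm v})$ over $\SK$, with $\underline v_i>0$ for all $i\in\underline S$. Then, with the convention $0/0=0$,
\[
\SubOpt(\underline S;\bm v)\le\min\Big\{\chi,\ \frac\chi2+\chi^2\Big\},
\qquad\text{where}\quad
\chi:=\bigg(\frac1{W(S^\star)}\sum_{i\in S^\star}\frac{(v_i-\underline v_i)^2}{v_i}\bigg)^{1/2}.
\]
\end{lemma}

\subsection{Theoretical Results}

We begin with arbitrary rewards in $[0,1]$.

\begin{theorem}[Upper Bound for Non-Uniform Rewards]\label{thm:upper}
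With probability at least $1-2\delta$, PRB satisfies
\[
\SubOpt(\widehat S;\bm v)\le\min\{4t,\,2t+16t^2\},\qquad t=(1+V)K\sqrt{\frac{\log(N/\delta)}{n_\star}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The dependence on $K$ and $n_\star$ cannot be improved.

\begin{theorem}[Lower Bound for Non-Uniform Rewards]\label{thm:lower}
Let $K\ge2$, $N\ge3K-2$ and $n_0\ge1$ be integers. There exist a sequence of $K$-sized assortments, rewards $\bm r\in\{0,1\}^N$ and a finite set $\mathcal V\subset(0,1]^N$ with the following properties. Every $\bm v\in\mathcal V$ has a unique optimal assortment and $n_\star=n_0$. The output $\widetilde S\in\SK$ of any algorithm, possibly randomized, satisfies
\[
\max_{\bm v\in\mathcal V}\E_{\bm v}\big[\SubOpt(\widetilde S;\bm v)\big]\ge\frac1{64}\min\Big\{1,\frac K{\sqrt{n_0}}\Big\}.
\]
\end{theorem}

The proof is in Section~\ref{sec:lower}. For uniform rewards, the same two arguments give a rate that is smaller by a factor $\sqrt K$.

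\begin{theorem}[Upper Bound for Uniform Rewards]\label{thm:upper-uniform}
If the rewards are uniform, then with probability at least $1-2\delta$, PRB satisfies
\[
\SubOpt(\widehat S;\bm v)\le\min\{4t,\,2t+16t^2\},\qquad t=\sqrt{\frac{(1+V)K\log(N/\delta)}{n_\star}}.
\]
\end{theorem}

\begin{theorem}[Lower Bound for Uniform Rewards]\label{thm:lower-uniform}
Theorem~\ref{thm:lower} holds with $\bm r=\bm 1_N$ if its lower bound is replaced by $\frac1{64}\min\{1,\sqrt{K/n_0}\}$.
\end{theorem}

For any $n_0\ge K^2$, dividing these lower bounds by $K/\sqrt{n_\star}$ and $\sqrt{K/n_\star}$, respectively, gives the normalized statements of \citet{han2025} with $1/64$ in place of $\Omega(1)$.

\section{Proof of Lower Bound Results}\label{sec:lower}

We prove Theorems~\ref{thm:lower} and~\ref{thm:lower-uniform} together. Let $\kappa=K$ in the non-uniform setting and $\kappa=1$ in the uniform setting, and put
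\[
\epsilon:=\frac14\min\Big\{1,\sqrt{K\kappa/n_0}\Big\}.
\]
In both settings, the goal is a lower bound of $\epsilon/16$.

\subsection{Construction of Hard Problem Instances}\label{sec:construction}

\paragraph{Construction of $\mathcal V$.}
Group the first $2K$ items into the pairs $\{2j-1,2j\}$, $j\in[K]$. The instances are indexed by the $2^K$ vectors $\xi\in\{-1,1\}^{2K}$ that have opposite signs within each pair. Set
\[
v_i=\frac{1+\epsilon\xi_i}{2K},\qquad r_i=1\qquad(i\le2K).
\]
The items $i>2K$ are \emph{fillers}. They have $(v_i,r_i)=(1,0)$ in the non-uniform setting and $(v_i,r_i)=(\frac1{2K},1)$ in the uniform setting. Put $\xi_i:=0$ for fillers, so that $r_iv_i\le(1+\epsilon\xi_i)/(2K)$ for every item.

\paragraph{Construction of the Observed Assortments.}
Display each pair $n_0$ times, together with the $K-2$ fillers $2K+1,\dots,3K-2$. A pair has total attraction $1/K$ whatever its signs are. So all displayed assortments have the same denominator $W_0$, which does not depend on $\xi$. It is at least $K-1$ in the non-uniform setting and at least $1$ in the uniform setting. In both, $W_0\ge\kappa/2$.

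\subsection{Reduction to Testing the Signs}

Write $\xi(S):=\sum_{i\in S}\xi_i$ and $f(x):=x/(1+x)$. For $S\in\SK$, using $r_i\le1$ and $|S|\le K$,
\[
R(S;\bm v)\le f\Big(\sum_{i\in S}r_iv_i\Big)\le f\Big(\frac12+\frac{\epsilon\,\xi(S)}{2K}\Big).
\]
Equality holds for $S=\{i:\xi_i=1\}$, the only feasible set with $\xi(S)=K$. This set is therefore the unique optimum, and $n_\star=n_0$. Since $f'\ge1/4$ on $[0,1]$,
\begin{equation}\label{eq:gap}
\SubOpt(S;\bm v)\ge\frac\epsilon8\Big(1-\frac{\xi(S)}K\Big).
\end{equation}

\subsection{Computing the KL-Divergence}

Let $\PP_\xi$ be the joint law of the data and the algorithm's internal randomness. Fix $i\le2K$, and obtain $\xi'$ from $\xi$ by flipping the pair that contains $i$. The only effect is to swap the two probabilities $(1\pm\epsilon)/(2KW_0)$ in $n_0$ independent rounds. Hence
\[
D(\PP_\xi\,\|\,\PP_{\xi'})=\frac{n_0\epsilon}{KW_0}\log\frac{1+\epsilon}{1-\epsilon}\le\frac{4n_0\epsilon^2}{KW_0}\le\frac{\kappa}{4W_0}\le\frac12,
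\]
where we used $\log\frac{1+\epsilon}{1-\epsilon}\le\frac{2\epsilon}{1-\epsilon}\le4\epsilon$. Pinsker's inequality states that $|P(A)-Q(A)|\le\sqrt{D(P\|Q)/2}$ for every event $A$ \citep[Lemma~2.5]{tsybakov2009}. It gives $\PP_\xi(i\in\widetilde S)-\PP_{\xi'}(i\in\widetilde S)\le1/2$.

Now draw $\xi$ uniformly at random. Matching each $\xi$ that has $\xi_i=1$ with its flip $\xi'$, we get
\[
\E\big[\xi_i\bm 1\{i\in\widetilde S\}\big]=2^{-K}\sum_{\xi:\,\xi_i=1}\big(\PP_\xi(i\in\widetilde S)-\PP_{\xi'}(i\in\widetilde S)\big)\le\frac14.
\]
Summing over $i\le2K$ gives $\E[\xi(\widetilde S)]\le K/2$. By \eqref{eq:gap}, the expected gap averaged over $\mathcal V$ is at least $\epsilon/16$. This proves both theorems. \qed

\subsection{Additional Remarks}

\paragraph{Comparison to Earlier Constructions.}
Attractions of order $1/K$ go back to \citet{chen2018}. Attractive fillers with zero reward were introduced by \citet{han2025}, who display one candidate item at a time. In their instances, changing the candidate's attraction changes every choice probability in that round, which leads to the case analysis. With pairs, the two reward settings differ only through $W_0$. It is of order $K$ in one and of order $1$ in the other, and this accounts for the factor $\sqrt K$ between the rates.

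\section{Conclusion}

The minimax rates for offline MNL assortment optimization follow from two one-sided tail bounds, one deterministic revenue inequality and an average over paired signs. The argument applies to the PRB estimator of \citet{han2025} with its original confidence radius, keeps their leading constant, and needs no minimum sample size. As in their work, the upper and lower bounds match for bounded $V$ up to a factor of order $\sqrt{\log(N/\delta)}$.

\appendix

\section{Proof of Upper Bound Results}\label{app:upper}

Both upper bounds follow from Lemma~\ref{lem:revenue} and two tail bounds, which hold for every $L>0$.

\begin{proposition}[Pessimism]\label{prop:pessimism}
For every item $i$, we have $\PP(v_i^{\LCB}>v_i)\le e^{-L}$.
\end{proposition}

\begin{proposition}[Accuracy]\label{prop:accuracy}
For every item $i$ with $n_i\ge1$,
\[
\PP\bigg(v_i^{\LCB}<v_i-4\sqrt{\frac{v_i(1+v_i)L}{\mu_i}}\bigg)\le e^{-L},
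\qquad\text{where}\quad\mu_i:=\sum_{k:\,i\in S_k}\frac1{W(S_k)}.
\]
\end{proposition}

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:upper-uniform}}\label{app:theorems}

Apply Proposition~\ref{prop:pessimism} to all items and Proposition~\ref{prop:accuracy} to the items of $S^\star$. The total failure probability is at most $2Ne^{-L}=2\delta$. Let $W_{\max}:=\max_{S\in\SK}W(S)$, so that $\mu_i\ge n_i/W_{\max}$. Outside the failure events, Lemma~\ref{lem:revenue} applies to $\bm v^{\LCB}$ with
\[
\chi^2\le\frac{16L}{W(S^\star)}\sum_{i\in S^\star}\frac{1+v_i}{\mu_i}\le16\,\frac{(1+V)KL}{n_\star}\cdot\frac{W_{\max}}{W(S^\star)}.
\]
In general, $W_{\max}/W(S^\star)\le1+KV\le K(1+V)$. If all rewards equal $r>0$, then $R(S;\bm v)=r(1-1/W(S))$, so $W(S^\star)=W_{\max}$. In each setting we obtain $\chi\le4t$, and the lemma gives the bound $\min\{4t,\,2t+16t^2\}$. \qed

\subsection{Proof of Lemma~\ref{lem:revenue}}\label{app:revenue}

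Let $\rho:=R(\underline S;\underline{\bm v})\in[0,1]$. For every $S$ and every $\bm u\ge0$,
\begin{equation}\label{eq:threshold}
\Big(1+\sum_{i\in S}u_i\Big)\big(R(S;\bm u)-\rho\big)=\sum_{i\in S}u_i(r_i-\rho)-\rho.
\end{equation}
Taking $\bm u=\underline{\bm v}$ shows that $\sum_{i\in S}\underline v_i(r_i-\rho)\le\rho$ for all $S\in\SK$, with equality at $\underline S$. Every $i\in\underline S$ has $r_i\ge\rho$, because otherwise deleting $i$ would push this sum above $\rho$. Hence $\sum_{i\in\underline S}v_i(r_i-\rho)\ge\rho$, which by \eqref{eq:threshold} means $R(\underline S;\bm v)\ge\rho$. It therefore suffices to bound $g:=R(S^\star;\bm v)-\rho\ge0$.

Let $X\in[0,1]$ be the revenue from one customer who is shown $S^\star$. By \eqref{eq:threshold}, the inequality $\rho\ge\sum_{i\in S^\star}\underline v_i(r_i-\rho)$ and Cauchy--Schwarz,
\[
g\le\sum_{i\in S^\star}\frac{(v_i-\underline v_i)(r_i-\rho)}{W(S^\star)}
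\le\chi\bigg(\sum_{i\in S^\star}\frac{v_i(r_i-\rho)^2}{W(S^\star)}\bigg)^{1/2}
\le\chi\sqrt{\E(X-\rho)^2}.
\]
Since $|X-\rho|\le1$, we get $g\le\chi$. Since also $\E(X-\rho)^2=\operatorname{Var}X+g^2\le\frac14+\chi^2$, we get $g\le\chi(\frac12+\chi)$. \qed

\subsection{Proof of Proposition~\ref{prop:pessimism}}\label{app:pessimism}

We use the Chernoff bound \citep[Theorem~1]{hoeffding1963}: for $0<p<q\le1$,
\[
\PP\big(\mathrm{Bin}(m,p)\ge mq\big)\le e^{-m\,\kl(q,p)},\qquad \kl(q,p):=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
\]
Condition on which rounds are comparisons for $i$. Write $m=\tau_{i0}$ and $p=v_i/(1+v_i)$, so that $\tau_i\sim\mathrm{Bin}(m,p)$. If $m=0$ or $p=0$, then $v_i^{\LCB}=0$. Otherwise let $q$ be the smallest value of $\widehat p_i\in\{0,1/m,\dots,1\}$ for which $p_i^{\LCB}>p$. If there is no such value, we are done.

Put $\sigma:=\sqrt{q(1-q)}$ and $h(x):=\sigma\sqrt{2x}+x$. Then $q-p>h(L/m)$ by \eqref{eq:lcb}. Moreover $hh'=h+h\sigma/\sqrt{2x}\ge h+\sigma^2$. Integrating the derivative of $s\mapsto\kl(q,q-s)$ and then substituting $s=h(x)$,
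\[
\kl(q,p)=\int_0^{q-p}\frac{s\,ds}{(q-s)(1-q+s)}
\ge\int_0^{h(L/m)}\frac{s\,ds}{\sigma^2+s}
=\int_0^{L/m}\frac{hh'}{\sigma^2+h}\,dx\ge\frac Lm.
\]
The event $v_i^{\LCB}>v_i$ implies $\widehat p_i\ge q$, so its conditional probability is at most $e^{-L}$. \qed

\subsection{Proof of Proposition~\ref{prop:accuracy}}\label{app:accuracy}

Write $v=v_i$, $\gamma=L/\mu_i$ and $w=v-4\sqrt{\gamma v(1+v)}$. We must bound $\PP(v_i^{\LCB}<w)$, so we may assume $w>0$. Put $\lambda:=\sqrt{\gamma/(v(1+v))}$. Then $w=v\,(1-4\lambda(1+v))$, and hence $\lambda(1+w)\le\lambda(1+v)<1/4$. For each round $k$ with $i\in S_k$, define
\[
Z_k:=\lambda\big(w\bm 1\{i_k=0\}-\bm 1\{i_k=i\}\big)\in[-\tfrac14,\tfrac14].
\]
All sums below run over these rounds.

\paragraph{Reduction to a single sum.}
Let $a=\tau_i$ and $b=\tau_{i0}-\tau_i$, so that $\sum Z_k=-\lambda(a-wb)$ and $\sum Z_k^2=\lambda^2(a+w^2b)$. Suppose that $v_i^{\LCB}<w$, that is, $p_i^{\LCB}<w/(1+w)$. Multiplying by $(1+w)(a+b)$ and using \eqref{eq:lcb},
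\[
a-wb<(1+w)\sqrt{\frac{2Lab}{a+b}}+(1+w)L\le\sqrt{2L(a+w^2b)}+(1+w)L.
\]
The second step holds because $(a+b)(a+w^2b)-(1+w)^2ab=(a-wb)^2\ge0$. When $a+b=0$, the inequality between the two ends is trivially true. Multiplying by $\lambda$ and using $\sqrt{2Ly}\le y/2+L$, we get $-\sum Z_k<\frac12\sum Z_k^2+L+\frac14L$. Thus
\begin{equation}\label{eq:event}
v_i^{\LCB}<w\quad\Longrightarrow\quad T:=\sum\big(Z_k+\tfrac12Z_k^2\big)>-\tfrac54L.
\end{equation}

\paragraph{The exponential moment.}
On $[-\frac14,\frac14]$, the second derivative of $e^{z+z^2/2}$ is $(1+(1+z)^2)e^{z+z^2/2}\le\frac{41}{16}e^{9/32}<\frac72$. So $e^{z+z^2/2}\le1+z+\frac74z^2$ on this interval. The choice probabilities give
\[
\E Z_k=-\frac{\lambda(v-w)}{W(S_k)}=-\frac{4\gamma}{W(S_k)},\qquad
\E Z_k^2=\frac{\lambda^2(v+w^2)}{W(S_k)}\le\frac{\gamma}{W(S_k)},
\]
and therefore
\begin{equation}\label{eq:mgf}
\E\,e^{Z_k+Z_k^2/2}\le1-\frac{9\gamma}{4W(S_k)}\le\exp\Big(-\frac{9\gamma}{4W(S_k)}\Big).
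\end{equation}
By independence, $\E e^T\le e^{-9\gamma\mu_i/4}=e^{-9L/4}$. Markov's inequality and \eqref{eq:event} now give $\PP(v_i^{\LCB}<w)\le e^{5L/4}e^{-9L/4}=e^{-L}$. \qed

\section{Adaptive Data and the Conventions}\label{app:conventions}

The proofs of the four theorems do not use this appendix.

\subsection{Adaptively Collected Data}

\citet{han2025} also mention data collected by an online policy. Suppose that $n$ is fixed, that $S_k$ may depend on the earlier rounds, and that $i_k$ follows the MNL model given those rounds and $S_k$.

\begin{proposition}
In this model, Theorems~\ref{thm:upper} and~\ref{thm:upper-uniform} hold with $L=\log(Nn/\delta)$ in place of $\log(N/\delta)$, both in the algorithm and in the bounds.
\end{proposition}

\begin{proof}
Fix an item $i$. Given the past and the fact that a round is a comparison for $i$, the item wins with probability $p=v_i/(1+v_i)$. The successive outcomes, continued by independent $\mathrm{Bernoulli}(p)$ variables after the data end, are therefore i.i.d. Apply Appendix~\ref{app:pessimism} to the first $m$ outcomes for each $m\in[n]$. This gives $\PP(v_i^{\LCB}>v_i)\le ne^{-L}$.

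Next fix $\ell\in[n]$ and repeat Appendix~\ref{app:accuracy} with the deterministic value $\gamma=LW_{\max}/\ell$. Inequality \eqref{eq:mgf} holds conditionally on the past and $S_k$, so $\E\exp(T+9\gamma\mu_i/4)\le1$ by the tower property. On the event $\{n_i=\ell,\ v_i^{\LCB}<w\}$ we have $\gamma\mu_i\ge L$, so the exponent exceeds $L$ by \eqref{eq:event}. This event thus has probability at most $e^{-L}$.

By a union bound over $i$ and $\ell$, with probability at least $1-2Nne^{-L}=1-2\delta$, all estimates are pessimistic and $v_i-v_i^{\LCB}\le4\sqrt{v_i(1+v_i)LW_{\max}/n_i}$ whenever $n_i\ge1$. This gives the final bound on $\chi^2$ in Appendix~\ref{app:theorems}, and the rest of that proof is unchanged.
\end{proof}

\subsection{Why the Conventions Are Needed}

Fix $\delta<1/2$. In each example below, $K\le2$, $V=1$ and $\log(N/\delta)/n_\star\to0$, yet a fixed positive gap occurs with limiting probability greater than $2\delta$. So without the convention in question, both our bounds and those of \citet{han2025} fail.

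\paragraph{The level cannot be $\log(1/\delta)$.}
Take $K=1$, unit rewards, $v_1=1$ and $v_j=1/2$ for $j\ge2$. Display item $1$ exactly $N$ times and every other item $\lceil3\log(1/\delta)\rceil$ times. As $N\to\infty$, with probability tending to one some $j\ge2$ is bought at every display. At level $\log(1/\delta)$ it has $v_j^{\LCB}\ge2$, while $v_1^{\LCB}\to1$ in probability. The resulting gap is $1/6$.

\paragraph{Items with estimate zero must be left out.}
Take $N=K=2$, $\bm v=(1,1)$ and $\bm r=(1,0)$, and display only $\{1\}$. For every sample size, $\{1,2\}$ maximizes $R(\cdot\,;\bm v^{\LCB})$, and its gap is $1/6$.

\paragraph{For adaptive data, the level must depend on $n$.}
Take $N=2$, $K=1$, unit rewards, $v_2=1/2$ and any fixed $L$. If item $2$ is displayed indefinitely, the law of the iterated logarithm shows that almost surely $v_2^{\LCB}>1/2$ at some time. So there are $\eta\in(0,1/2)$ and $M$ such that, with probability greater than $2\delta$, we see $v_2^{\LCB}>1/2+2\eta$ within $M$ rounds. Set $v_1=1/2+\eta$. Display item $2$ until this happens or $M$ rounds have passed, and display item $1$ afterwards. As $n\to\infty$ we have $v_1^{\LCB}\to1/2+\eta$, so PRB returns the sub-optimal assortment $\{2\}$ with limiting probability greater than $2\delta$.

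\end{document}
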